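# The Capacity of Cyclic Conditionals: Expressive Compatible Models Are Bilinear

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood model $p(x|z)$ and an inference model $q(z|x)$ can define a joint distribution without a prior, provided they are compatible. For exponential-family conditionals, compatibility is known to collapse both networks to one tied linear layer. The proposed remedy is a more flexible output distribution, or *head*, such as a flow. We study how much this can achieve, for arbitrary real-analytic heads and networks. If the heads have $k$ and $m$ parameters, the compatible joints have at most $km+k+m$ degrees of freedom, however large the networks are. Only exponential-family harmoniums and powers of bilinear forms attain this bound, which gives a converse to the Arnold–Strauss theorem. Our main result shows that this rigidity is stable. Suppose $k,m\ge3$ and a model falls short of the bound by $\Delta\le (k+1)(m+1)/100$. Then, locally, all but $40\Delta$ of its degrees of freedom act through a single weight matrix between two frozen feature maps. The linear dependence on $\Delta$ is optimal.

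## 1 Introduction

Latent-variable generative models such as the variational auto-encoder (VAE) [13] contain two networks. A decoder outputs the parameters of $p(x|z)$, and an encoder outputs those of $q(z|x)$. Liu et al. [15] observed that these two conditionals can determine the joint distribution by themselves, and built the prior-free framework CyGen on this observation. The requirement is *compatibility*: both conditionals must come from one joint. The same requirement makes the evidence lower bound of a VAE tight. In two well-understood cases, it removes the benefit of deep networks.

- **Gaussian heads.** Compatible additive Gaussian conditionals have affine means [7, 15].
- **Exponential-family heads.** The joint must be a harmonium, meaning that its log-density is bilinear in the sufficient statistics. Deeper networks add nothing [5, 17, 20].

For this reason CyGen uses a normalizing flow [19] as one head. The known arguments then no longer apply, since they rely on the linear structure of exponential families. This leaves a basic question open: *how much can compatible conditionals express when the heads are arbitrary, and can an expressive model escape bilinearity?*

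We give three results, none of which assumes any linear structure in the heads.

**(1)** Heads with $k$ and $m$ parameters support at most $km+k+m$ degrees of freedom (Thm. 2.2).

**(2)** The models attaining this bound are the harmoniums and the powers of bilinear forms (Thm. 2.3).

**(3)** A model close to the bound is bilinear after a change of link function, except in a number of directions proportional to its shortfall (Thm. 2.5). This is the main result. Its rate is optimal up to the constant (Prop. 2.6).

### 1.1 Related work

**Compatibility.** Criteria for a given pair of conditionals are developed in [4, 6, 15]. Emerson [12] proves that deciding compatibility of circuit-encoded conditionals is co-NP-complete for positive probabilities and PSPACE-complete in general. We study the size and structure of the set of compatible pairs.

**Conditional specification.** Arnold and Strauss [5] find all joints with conditionals in two given exponential families. The monograph [3] solves many other pairs individually, including Pareto and Cauchy conditionals, which are of power type. The closest work in machine learning is by Shekhovtsov et al. [17]. They apply [5] to VAEs and give an approximate version on finite spaces, and they note that flows lie outside their assumptions. These works start from particular heads and solve for the joint. We assume only a count of degrees of freedom, and derive the form of both the heads and the joint.

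**Functional equations and product codes.** The count behind Thm. 2.2 is the usual one for product codes [11]. The first half of the proof of Thm. 2.3 is a version of Nataf's aggregation theorem [16, 1], with a separability argument as in [14]. The resulting heads are Amari's $\alpha$-families [2]. These classical arguments need a grid of values that vary independently, which is unavailable once a single degree of freedom is lost. Thm. 2.5 therefore requires a different method. Its splitting lemma is an elementary analogue of Bogomolov's instability criterion [8], and the theme that extremal configurations hide a group is familiar from [10]. We use no results from these last two works.

## 2 Capacity and Rigidity Theory

**Setup.** Let $\mathbb X$ and $\mathbb Z$ be connected open subsets of Euclidean spaces. A *$k$-parameter head* on $\mathbb X$ is a positive real-analytic function $P(x;\alpha)$, with $\alpha$ in an open subset of $\mathbb R^k$, regarded as an unnormalized density in $x$. Gaussians, Student distributions, their mixtures, and flows with analytic layers and nonsingular Jacobians are examples. Fix such a head and an $m$-parameter head $Q$ on $\mathbb Z$, with $k,m\ge1$.

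A *compatible family* consists of conditionals
$$p_\theta(x|z)\propto P\big(x;f(\theta,z)\big),\qquad q_\theta(z|x)\propto Q\big(z;g(\theta,x)\big)$$
that are compatible for every $\theta$ in a connected analytic manifold $\Theta$. The networks $f,g$ are arbitrary analytic maps. The joint is unique [15, Sec. 2.1], and for any fixed $x_*$ its unnormalized log-density is
$$w_\theta(x,z)=\log\frac{P(x;f(\theta,z))\,Q(z;g(\theta,x_*))}{P(x_*;f(\theta,z))}+\tau .$$
We include the free constant $\tau\in\mathbb R$ in $\theta$.

Our proofs use only that $p_\theta/q_\theta$ factorizes into a function of $x$ times a function of $z$. They therefore also apply to any analytic manifold of weights on which the CyGen compatibility loss vanishes.

**Definition 2.1 (capacity and defect).** Let $V_\theta$ be the span of the functions $\partial w_\theta/\partial\theta_i$, and let $n:=\max_\theta\dim V_\theta$. The *capacity* of the family is $n-1$. With $a:=k+1$ and $b:=m+1$, its *defect* is $\Delta:=ab-n$.

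The capacity counts the directions in which the normalized joint can move. Redundant weights do not contribute.

### 2.1 The capacity bound

**Theorem 2.2 (capacity).** Every compatible family has $\Delta\ge0$. Equivalently, its capacity is at most $km+k+m$. The bound is attained for every $k$ and $m$.

The proof is in Appx. C.1. Finite dimensionality itself needs no regularity of the networks. Sontag [18] shows that in an analytic $r$-parameter family of functions on a connected domain, generic sets of $2r+1$ points distinguish all distinct members. Hence a density whose slices are all proportional to members of the two heads is determined by its values on one fixed $(2a+1)\times(2b+1)$ grid.

### 2.2 The extremal case

**Theorem 2.3 (classification at full capacity).** A compatible family has $\Delta=0$ if and only if there are analytic maps $s:\mathbb X\to\mathbb R^a$ and $t:\mathbb Z\to\mathbb R^b$, each with linearly independent components, and matrices $M_\theta$ covering an open subset of $\mathbb R^{a\times b}$, such that one of the following holds for all $\theta,x,z$.

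**(i)** *Exponential type:* $w_\theta(x,z)=\ell_1(x)+\ell_2(z)+s(x)^\top M_\theta\, t(z)$, where $\ell_1,\ell_2$ are fixed and both $s$ and $t$ have a constant component.

**(ii)** *Power type:* $e^{w_\theta(x,z)}=\big(s(x)^\top M_\theta\, t(z)\big)^{\gamma}$ for a fixed $\gamma\neq0$.

See Appx. C.2 for the proof. Type (i) is the Arnold–Strauss family. An example of type (ii) has $s=(1,x,x^2)$, $t=(1,z,z^2)$ and $\gamma=-1$, which gives Cauchy heads with learned location and scale.

### 2.3 The near-extremal case

A model with positive defect may have nonlinear parameters, and the exponential and power links are no longer forced by our argument. We use the following notion.

**Definition 2.4 (bilinear subfamily).** A subfamily is *bilinear* on an open rectangle $\mathbb X'\times\mathbb Z'$ if its members satisfy
$$w_\theta(x,z)=\Phi\big(x,z,\;s(x)^\top M_\theta\, t(z)\big),\qquad M_\theta\in\mathcal L,$$
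on that rectangle. Here the analytic link $\Phi$, the finite-dimensional analytic feature maps $s,t$, and the linear space of matrices $\mathcal L$ are the same for all members. We also require $\dim\mathcal L\,t(z)\le a$ and $\dim\mathcal L^\top s(x)\le b$ throughout the rectangle.

In such a subfamily the features are frozen. The decoder depends on $\theta$ only through $M_\theta t(z)$, and the encoder only through $M_\theta^\top s(x)$. The feature maps may have more than $a$ or $b$ components, but the last condition says that the two conditionals still receive at most $a$ and $b$ numbers.

**Theorem 2.5 (stability).** Let $k,m\ge3$ and $\Delta\le ab/100$. Then every nonempty open subset of $\Theta$ contains a nonempty open set $\Theta'$ with an analytic submersion
$$\lambda:\Theta'\to\mathbb R^{l},\qquad l\le 40\Delta,$$
all of whose level sets are bilinear on a common nonempty open rectangle.

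The statement is local, but by analyticity the values on the rectangle determine the whole density. No constant depends on the heads, the networks, or the dimensions of $x$ and $z$.

The proof, in Appx. C.3, finds the link by studying second derivatives. In a bilinear family parameterized linearly, they satisfy
$$\partial_u\partial_vw=\kappa\,(\partial_uw)(\partial_vw),\qquad \kappa=\Phi''/\Phi'^2 .$$
We recover this identity from dimension counts alone. If a direction $v$ vanishes on half of a suitable set of slices, then $\partial_u\partial_v w$ is a fixed multiple of $\partial_uw$, up to such directions and an error of rank $O(\Delta)$. A second count shows that the multiplier is $\kappa\,\partial_vw$ for one function $\kappa$. We then integrate $\kappa$ to a link, and show that the resulting tangent spaces nearly coincide along large subfamilies.

The exceptional parameters $\lambda$ are necessary.

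**Proposition 2.6 (optimal rate).** For all integers $A\ge B\ge2$ there is a compatible family with two-component Gaussian mixture heads such that $a=b=A+B$ and $\Delta=2AB$, and any $\lambda$ with bilinear level sets has $l\ge B^2$.

The proof is in Appx. C.4. Taking $A=199B$ meets the hypothesis of Thm. 2.5 and forces $l\ge\Delta/398$. Taking $A=B$ gives a model with $n=ab/2$ in which half of all parameters are exceptional.

## 3 Implications for Generative Modeling

**Gaussian VAE.** With additive Gaussian heads, $k$ and $m$ are the data and latent dimensions. The interaction matrix and the two biases give exactly $km+k+m$ parameters. So the affine model found in [15] already has the largest capacity possible for heads of its size. Another head can give more capacity only by having more parameters.

**Flow encoders.** Suppose the decoder head is a $k$-parameter exponential family, as in CyGen, and $\Delta=0$. For almost every $z$, the functions $u(\cdot,z)$ with $u\in V_\theta$ then span one fixed space, at every $\theta$ of full rank. In the power type this space is $S/(s^\top M_\theta t(z))$, where $S$ is the span of the components of $s$. That space varies with $M_\theta$ by Appx. A(iii), so the power type is excluded. A flow encoder therefore reaches full capacity only if the densities it outputs lie in an $m$-parameter exponential family. The decoder's features are then the sufficient statistics of that family, and none of them is learned.

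**A condition on each head.** A level set in Thm. 2.5 has rank at least $ab-41\Delta$. By Lem. B.1, its slices at a generic $z$ vary in at least $a-41\Delta/b$ dimensions. Thus, up to additive constants, the log-densities of the decoder head include a family $\Phi(\cdot,z,s(\cdot)^\top\xi)$, where $\xi$ ranges over a submanifold of that dimension in a linear space of dimension at most $a$. The same holds symmetrically for the encoder. A head with no such subfamily cannot approach full capacity with any partner.

**Tied weights.** Liu et al. [15] derive weight tying from compatibility for one-layer Bernoulli auto-encoders. On continuous spaces, Thm. 2.5 shows that the same structure arises near full capacity for every analytic architecture.

## 4 Conclusions and Discussions

The sizes of the two heads bound the capacity of compatible cyclic conditionals. Models attaining the bound have one of two explicit forms, and models near it are bilinear in almost all of their parameters.

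The results concern exact compatibility. Stability is measured in dimension, so it does not cover nearly compatible models such as the almost deterministic VAEs of [9]. We have not optimized the constants $40$ and $100$. We do not know whether large bilinear subfamilies must exist whenever $n>ab/2$, or how models of smaller capacity are structured.

# Supplementary Materials

## A Background on Analytic Families

To *shrink* a domain means to replace it by a nonempty connected open subset. We shrink only finitely many times.

**(i)** A nonzero analytic function on a connected domain has a null, nowhere dense zero set. Quotients of analytic functions form a field, and we call them *meromorphic*.

**(ii)** Consider an analytic family of linear maps from a finite-dimensional space into a space of functions. Its rank is witnessed by a minor involving finitely many point evaluations. So the rank is maximal on an open dense set of full measure, and there the kernels have local analytic frames. If the maps are the differentials of an analytic map, the kernels are tangent to its level sets, by the constant rank theorem.

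**(iii)** If $S\ne0$ is a finite-dimensional space of meromorphic functions and $\nu S\subseteq S$, then $\nu$ is constant. Indeed, $\nu$ satisfies a real polynomial equation by Cayley–Hamilton.

**(iv) Codes.** A *code* is a finite-dimensional space $V$ of analytic functions on $\mathbb X\times\mathbb Z$. We call $u|_z:=u(\cdot,z)$ a *column* of $u$ and $u|_x:=u(x,\cdot)$ a *row*. Put
$$\operatorname{col}V:=\max_z\dim V|_z,\qquad \operatorname{row}V:=\max_x\dim V|_x .$$
The maxima are attained almost everywhere. They are unchanged by shrinking $\mathbb X,\mathbb Z$ and by multiplying $V$ by a nonzero analytic function. We define them for spaces of meromorphic functions by clearing denominators, and for spaces of pairs of functions by the same formulas. An *$(a,b)$-code* has $\operatorname{col}V\le a$ and $\operatorname{row}V\le b$.

**(v) Tangent codes.** The column $w_\theta|_z$ equals $\log P(\cdot;f(\theta,z))$ plus a constant. So all its first derivatives, in $\theta$ and in $z$, lie in the span of $1$ and the $k$ functions $\partial_{\alpha_i}\log P(\cdot;f(\theta,z))$. By compatibility, the symmetric statement holds for rows. Hence $V_\theta$ is an $(a,b)$-code.

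Near a point of rank $n$, the map $\theta\mapsto w_\theta$ factors through a submersion onto an open subset of $\mathbb R^n$. In local arguments we take this subset as $\Theta$, and identify a tangent vector $u$ with the function $dw(u)\in V_\theta$. The symbols $d$ and $\nabla_u$ always differentiate in the parameters, with $(x,z)$ fixed.

## B Lemmas

**Lemma B.1 (counting).** Let $V$ be an $(a,b)$-code.

1. Almost every tuple $x_1,\dots,x_a$ is *detecting*: for almost every $z$, evaluation at these points is injective on $V|_z$. The same holds for tuples $z_1,\dots,z_b$. In an analytic family with constant $\operatorname{col}$ and $\operatorname{row}$, detecting tuples remain detecting for nearby $\theta$.
2. We have $\dim V=ab-\Delta$ with $\Delta\ge0$.
3. Fix detecting tuples. A *pattern* $\Pi=(R,C)$ consists of subsets of them. Put $a'=a-|R|$ and $b'=b-|C|$. The subspace $U_\Pi$ vanishing on the rows $R$ and the columns $C$ is an $(a',b')$-code, and
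$$a'b'-\Delta\le\dim U_\Pi\le a'b'.$$

*Proof.* Choose $z$ with $\dim V|_z=\operatorname{col}V$, and choose points at which evaluation is injective on $V|_z$. A minor of order $\operatorname{col}V$ is then nonzero. It is analytic in the points, in $z$ and in $\theta$, which gives (1).

An element vanishing on all $a$ rows vanishes on almost every column, so it is zero. Each row imposes at most $b$ conditions, which gives (2).

For almost every $z$, the elements of $V|_z$ vanishing on $R$ are determined by their values at the other $a'$ points. So $\operatorname{col}U_\Pi\le a'$, and symmetrically $\operatorname{row}U_\Pi\le b'$. The rows $R$ impose at most $|R|b$ conditions, after which each column imposes at most $a'$. This leaves dimension at least $ab-\Delta-|R|b-|C|a'=a'b'-\Delta$. The upper bound follows from (2). ∎

**Lemma B.2 (bilinear subcode).** Let $V_\theta$ be an analytic family of $(a,b)$-codes of dimension $ab-\Delta>ab/2$. After shrinking $\Theta,\mathbb X,\mathbb Z$, there is an analytic family of subspaces $V^\circ_\theta$, of codimension at most $\Delta$, each of the form
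$$V_\theta^\circ=\{c^\circ(x,z)\,s(x)^\top Mt(z):M\in\mathcal L\}.$$
Here $c^\circ$ is analytic and nowhere zero, and $s,t,\mathcal L$ are as in Def. 2.4. All four may depend on $\theta$.

*Proof.* Start from $V_0=V$. Given $V_i$, let $e(x,z)\in V_i^*$ be the evaluation functional, and put $E_z=\operatorname{span}_xe(x,z)$ and $F_x=\operatorname{span}_ze(x,z)$. Choose $(\theta,x,z)$ at which $E_z$, $F_x$ and $E_z+F_x$ have maximal dimensions.

If $\dim(E_z\cap F_x)\ge2$, let $V_{i+1}$ be the subspace vanishing on this row $x$, and shrink $\Theta$ so that $\dim F_x$ stays maximal. Since $\dim V_{i+1}|_z=\dim(E_z+F_x)-\dim F_x$, the column dimension drops by at least two. At every stage, therefore,
$$ab-\Delta-ib\le\dim V_i\le(a-2i)b .$$
It follows that $ib\le\Delta$. So $V_i$ has codimension at most $\Delta$ and is nonzero. The process thus stops with $E_z\cap F_x=\mathbb R\,e(x,z)\neq0$ on an open set. Take $V^\circ=V_i$.

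On a smaller open set, $E_z$ has a basis $e(x'_\nu,z)$ and $F_x$ has a basis $e(x,z'_\nu)$, for fixed points $x'_\nu,z'_\nu$. Together these vectors satisfy exactly one linear relation. By Cramer's rule, its coefficients can be taken to be minors of a matrix whose entries each depend on only one of $x,z$. Hence $E_z\cap F_x$ is spanned by a vector $e'(x,z)$ whose coordinates are finite sums of products $s_i(x)t_j(z)$, and $e=c^\circ e'$. Choosing the components of $s$ and of $t$ linearly independent gives $\dim\mathcal Lt(z)=\dim V^\circ|_z\le a$, and likewise for rows. ∎

**Lemma B.3 (splitting).** Let $0\le a'<a$ and $0\le b'<b$, and put $\rho=\max\{a'/(a-a'),\,b'/(b-b')\}$. Let $W$ be a finite-dimensional space of pairs $(u,y)$ of analytic functions such that:

1. the first components form an $(a,b)$-code;
2. for almost every $z$, the space $\{y|_z:(u,y)\in W,\ u|_z=0\}$ has dimension at most $a'$, and the analogous space for almost every row has dimension at most $b'$;
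3. $\dim W\ge ab+a'b'-\delta$, where $0\le2\delta<(a-a')(b-b')$.

Then there is a meromorphic $\mu$ such that $N:=\{y-\mu u:(u,y)\in W\}$ satisfies
$$\dim N\le a'b'+\left(2\rho+\tfrac12\right)\delta,\qquad \operatorname{col}N<\tfrac{a+a'}2,\qquad\operatorname{row}N<\tfrac{b+b'}2 .$$
For an analytic family $W_\theta$, after shrinking $\Theta$, one can take $\mu$ meromorphic in $(\theta,x,z)$, with a denominator that is a nonzero function for each $\theta$.

*Proof.* Put $A=a+a'$ and $B=b+b'$. Then $\operatorname{col}W\le A$ and $\operatorname{row}W\le B$. Since $2(ab+a'b')-AB=(a-a')(b-b')$, we have $\dim W>AB/2$.

Start from $W_0=W$. While the values of $W_i$ at some point $(x,z)$ span $\mathbb R^2$, let $W_{i+1}$ be the subspace vanishing on that row $x$. The values span $\mathbb R^2$ at almost every point of this row, so $\operatorname{col}W_{i+1}\le\operatorname{col}W_i-2$. When the process stops,
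$$\operatorname{col}W_i\le A-2i,\qquad \dim W_i\ge\dim W-iB>(A-2i)B/2 .$$

Choose a nonzero $(u_0,y_0)\in W_i$ and let $D=\{(u,y)\in W:u_0y=y_0u\}$, which contains $W_i$. One of the two components identifies $D$ with a code having the same row and column dimensions. Lem. B.1(2), applied to $W_i$, gives $\operatorname{row}D\ge\operatorname{row}W_i>B/2$. If $u_0=0$, then (2) would give $\operatorname{row}D\le b'<B/2$. So $u_0\ne0$, and we set $\mu=y_0/u_0$.

Write $a_1=\operatorname{col}D\le a$ and $b_1=\operatorname{row}D\le b$. The map $W\to N$ acts pointwise and has kernel $D$. Thus $\operatorname{col}N\le A-a_1$ and $\operatorname{row}N\le B-b_1$, and
$$\dim W\le a_1b_1+(A-a_1)(B-b_1)=\tfrac{AB}2+2\left(a_1-\tfrac A2\right)\left(b_1-\tfrac B2\right).\tag{1}$$
As $b_1>B/2$ and $\dim W>AB/2$, we get $a_1>A/2$. This proves the bounds on $\operatorname{col}N$ and $\operatorname{row}N$.

Put $\alpha=a-a_1$, $\beta=b-b_1$ and $\Sigma=\alpha(b-b')+\beta(a-a')$. Since $0\le 2\alpha<a-a'$ and $0\le2\beta<b-b'$, we have $4\alpha\beta\le\Sigma$. The right side of Eq. (1) equals $ab+a'b'-\Sigma+2\alpha\beta$. Hypothesis (3) therefore gives $\Sigma\le2\delta$ and $\alpha\beta\le\delta/2$. Hence
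$$\dim N\le(a'+\alpha)(b'+\beta)\le a'b'+\rho\Sigma+\alpha\beta\le a'b'+\left(2\rho+\tfrac12\right)\delta .$$

For a family, continue the process while the values span $\mathbb R^2$ at some $(\theta,x,z)$. At each step, shrink $\Theta$ so that this persists and $W_{i+1}$ has an analytic frame. Finally take $(u_0,y_0)$ from the frame. ∎

**Lemma B.4 (proportionality).** Let $\varphi,\psi$ be linear maps from a finite-dimensional space $K$ to meromorphic functions, with $\varphi$ injective. Suppose all the functions $\psi(\xi)\varphi(\xi')-\psi(\xi')\varphi(\xi)$ lie in a space of dimension less than $\frac12\dim K$. Then $\psi=\nu\varphi$ for one meromorphic function $\nu$.

*Proof.* For fixed $\xi'\ne0$, the expression is linear in $\xi$, and its kernel has dimension greater than $\frac12\dim K$. Every nonzero element of this kernel has the same ratio $\psi/\varphi$ as $\xi'$. Any two such kernels share a nonzero element. ∎

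## C Proofs

### C.1 Proof of Theorem 2.2

The bound follows from Appx. A(v) and Lem. B.1(2). It is attained on $\mathbb R^k\times\mathbb R^m$ by
$$w=-\tfrac12\|x\|^2-\tfrac12\|z\|^2+x^\top Mz+\alpha^\top x+\beta^\top z+\tau,\qquad \|M\|_{\rm op}<1,$$
whose heads are Gaussian with identity covariance. ∎

### C.2 Proof of Theorem 2.3

**"If".** The map $\theta\mapsto M_\theta$ is analytic and covers an open set, so it has rank $ab$ somewhere by Sard's theorem.

**"Only if".** We work locally until the last step.

**(1) The tangent spaces.** Choose detecting rows $x_i$. Then choose detecting columns $z_j$ such that evaluation at the $x_i$ is injective on each $V|_{z_j}$. Evaluation on the grid is injective on $V$, and hence bijective. So the values $\theta_{ij}=w(x_i,z_j)$ are local coordinates, and we let them range over a box.

By Lem. B.1(3), some nonzero element vanishes on all chosen rows except $x_i$ and all chosen columns except $z_j$. Its grid values show that it is a multiple of $e_{ij}:=\partial w/\partial\theta_{ij}$.

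Both $e_{ij}$ and $e_{1j}$ vanish on the same $b-1$ columns. By Lem. B.1(3) their rows are proportional, so $\sigma_{ij}:=e_{ij}/e_{1j}$ is independent of $z$. Likewise $e_{ij}/e_{i1}$ is independent of $x$. Therefore $\sigma_{ij}/\sigma_{i1}=e_{ij}e_{11}/(e_{i1}e_{1j})$ depends on $\theta$ only.

The column $w|_{z_j}$ depends only on $\theta_{1j},\dots,\theta_{aj}$. Evaluating $\sigma_{ij}$ at $z=z_j$ shows that it also depends only on these coordinates and $x$. Thus $\sigma_{i1}$ and $\sigma_{i2}$ span the same line of functions of $x$ while depending on disjoint coordinates, so this line is constant. The same argument applies with $x$ and $z$ exchanged. After shrinking,
$$e_{ij}=e_{11}\,\phi_{ij}(\theta)\,s_i(x)\,t_j(z),$$
with all factors analytic and nowhere zero. The $s_i$ are linearly independent, as are the $t_j$. Let $S$ and $T$ be their spans.

**(2) Linear coordinates.** Index the cells $(i,j)$ by $\alpha$, and put $r_\alpha=s_it_j$. The form $\omega=dw/e_{11}=\sum_\alpha\phi_\alpha r_\alpha\,d\theta_\alpha$ satisfies $\omega\wedge d\omega=0$. For distinct cells $\alpha,\beta,\eta$, with $L_{\alpha\beta}=\log|\phi_\alpha/\phi_\beta|$, this reads
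$$\frac{\partial_\eta L_{\alpha\beta}}{\phi_\eta r_\eta}+\frac{\partial_\alpha L_{\beta\eta}}{\phi_\alpha r_\alpha}+\frac{\partial_\beta L_{\eta\alpha}}{\phi_\beta r_\beta}=0 .$$

Suppose the three cells do not lie in one row or one column. Then the three functions $1/r$ are linearly independent. Indeed, they are pairwise non-proportional and two of the cells differ in both indices. A combination of those two with nonzero coefficients has tensor rank two, whereas the third has rank one. So $\partial_\eta L_{\alpha\beta}=0$.

If the three cells lie in one row or column, take a cell $\epsilon$ outside it. Then $L_{\alpha\beta}=L_{\alpha\epsilon}-L_{\beta\epsilon}$ gives the same conclusion.

Hence $L_{\alpha\beta}$ depends only on $\theta_\alpha,\theta_\beta$, and $\partial_\alpha L_{\alpha\beta}=\partial_\alpha L_{\alpha\eta}$ depends only on $\theta_\alpha$. Integrating gives $\phi_\alpha=\phi(\theta)M_\alpha'(\theta_\alpha)$ for univariate functions $M_\alpha$ with nonzero derivatives. In the coordinates $M=(M_\alpha)$,
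$$dw=c\,dh,\qquad h=s(x)^\top Mt(z),$$
where $c$ is analytic and nowhere zero.

**(3) The link.** Since $1\in V_\theta$, there is a vector field $\xi(M)$ with $dw(\xi)=1$. Thus $1/c=s^\top\xi(M)t$. From $dc\wedge dh=0$ we get $d(1/c)=\chi\,dh$ for some function $\chi(M,x,z)$.

Multiplication by $\chi$ preserves $S\otimes T$, so $\chi=\chi(M)$ by Appx. A(iii). The Jacobian of $\xi$ is then $\chi(M)I$. So $\xi_\alpha$, and hence $\chi$, depends only on $M_\alpha$. This holds for every $\alpha$, so $\chi$ is constant.

Now $d(1/c)=\chi\,dw/c$, so $c_0:=c\,e^{\chi w}$ is independent of $M$. Put $F=e^{\chi w}/\chi$ if $\chi\ne0$, and $F=w$ otherwise. Then $dF=c_0\,dh$, which gives
$$F=F_0(x,z)+c_0(x,z)\,s(x)^\top Mt(z).$$

**(4) The heads.** The $M$-derivatives of $w|_z$ already span $a$ dimensions. By Appx. A(v), its $z$-derivatives lie in their span. So $\partial_zF|_z\in c_0|_z\,S$ for all $M$ in an open set. Taking differences in $M$ gives $(\partial_zc_0)|_z\,S\subseteq c_0|_z\,S$. By Appx. A(iii), $\partial_z\log|c_0|$ is independent of $x$. Hence $c_0$ factorizes, and we absorb it into $s$ and $t$.

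If $\chi\ne0$, then $H_\theta:=e^{\chi w_\theta}=dF(\xi)\in S\otimes T$.

If $\chi=0$, then $1=dF(\xi)\in S\otimes T$, so $1\in S$ and $1\in T$. Moreover $\partial_zF_0|_z\in S$, and symmetrically $\partial_xF_0|_x\in T$. Fix $(\theta_*,x_*,z_*)$ in the current domain. Then
$$H_\theta(x,z):=w_\theta(x,z)-w_{\theta_*}(x,z_*)-w_{\theta_*}(x_*,z)$$
has its columns in $S$ and its rows in $T$, so it lies in $S\otimes T$.

**(5) Continuation.** In both cases $H$ is analytic on the original $\Theta\times\mathbb X\times\mathbb Z$. Locally, any $a+1$ of the functions $H_\theta|_z$ are linearly dependent. This is the vanishing of analytic determinants, so it holds globally, and likewise for rows. Thus $S$ and $T$ extend, and $H_\theta\in S\otimes T$ everywhere. This is type (i) if $\chi=0$, and type (ii) with $\gamma=1/\chi$ otherwise. ∎

### C.3 Proof of Theorem 2.5

Shrink $\Theta$ so that $\operatorname{col}V_\theta$ and $\operatorname{row}V_\theta$ are constant, fixed tuples are detecting for all $\theta$, and every $U_\Pi$ is an analytic subbundle of $V=T\Theta$.

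Call a pattern *balanced* if $|R|\in\{\lfloor a/2\rfloor,\lceil a/2\rceil\}$ and $|C|\in\{\lfloor b/2\rfloor,\lceil b/2\rceil\}$. Since $a,b\ge4$, a balanced pattern has
$$a',b'\ge2,\qquad 0.4a\le a'\le0.6a,\qquad 0.4b\le b'\le0.6b .$$
Recall that $\Delta\le0.01ab$ and $n\ge0.99ab$.

For vector fields $u,v$, viewed as functions of $(\theta,x,z)$, we have $\nabla_uv-\nabla_vu=[u,v]\in V$. So $\nabla_uv$ modulo $V$ is symmetric and depends only on the values of $u,v$ at $\theta$. This gives the following fact, and its analogue for rows.

$(*)$ *If $\dim V_\theta|_z$ is maximal, and at $\theta$ either $u|_z=0$ or $v|_z=0$, then $(\nabla_uv)|_z\in V_\theta|_z$.*

Indeed, the vectors vanishing on the column $z$ form a subbundle near $\theta$. By symmetry we may take $v$ to be a section of it, and then $(\nabla_uv)|_z=0$.

**(1) Second derivatives are almost multiplications.** Fix a balanced pattern $\Pi$ and a point $\theta$. Extend $v\in U_\Pi$ to a section of $U_\Pi$, and put
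$$W_v=\{(u,\nabla_uv+v'):u\in V,\ v'\in U_\Pi\}.$$
This space does not depend on the extension. Its dimension is $n+\dim U_\Pi\ge ab+a'b'-2\Delta$.

The second components vanish on the pattern. For almost every $z$, if $u|_z=0$, then by $(*)$ the column of the second component lies in
$$E_z:=\{\varphi\in V|_z:\varphi=0\text{ on }R\},\qquad\dim E_z\le a' .$$
The same holds for rows. Also $4\Delta<0.16ab\le(a-a')(b-b')$. So Lem. B.3 applies with $\delta=2\Delta$ and $\rho\le3/2$. It gives $\mu_v$ such that
$$N_v:=\{\nabla_uv-\mu_vu:u\in V\}+U_\Pi$$
satisfies
$$\dim N_v\le a'b'+7\Delta\le0.43ab,\qquad\dim(N_v/U_\Pi)\le8\Delta,\tag{2}$$
as well as $\operatorname{col}N_v<0.8a$ and $\operatorname{row}N_v<0.8b$.

For $v,v'\in U_\Pi$ and $\sigma\in\mathbb R$,
$$(\mu_{v+\sigma v'}-\mu_v-\sigma\mu_{v'})\,V\subseteq N_{v+\sigma v'}+N_v+N_{v'} .$$
The right side has dimension at most $a'b'+24\Delta\le0.6ab<n$. Multiplication by a nonzero function is injective, so the bracket vanishes. This holds for any choices of the three multipliers. Hence $\mu_v$ is unique and linear in $v$. Applying the family version of Lem. B.3 to a frame of $U_\Pi$, we may assume that it is also meromorphic in $\theta$.

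**(2) The multiplier is $\kappa v$.** We claim that for almost every $z$, every $v\in U_\Pi$ with $v|_z=0$ has $\mu_v|_z=0$.

Take $z$ such that $V|_z$ and $U_\Pi|_z$ have maximal dimensions, $\dim E_z\le a'$, and a common denominator of all the $\mu_v$ is not identically zero on the column. Let $v|_z=0$. By $(*)$, $(\nabla_uv)|_z\in E_z$ for all $u$. Therefore
$$\mu_v|_z\cdot V|_z\subseteq N_v|_z+E_z .$$
Both summands contain $U_\Pi|_z$, which has dimension at least $(a'b'-\Delta)/b'$ by Lem. B.1. So the right side has dimension less than $0.8a+\Delta/b'\le0.825a$. But $\dim V|_z\ge n/b\ge0.99a$. This proves the claim, and the same argument applies to rows.

After clearing denominators, the pairs $(v,\mu_v)$ therefore satisfy Lem. B.3 with $(a,b,a',b',\delta)$ replaced by $(a',b',0,0,\Delta)$. We obtain a meromorphic function $\kappa_\Pi(\theta,x,z)$ such that
$$U'_\Pi:=\{v\in U_\Pi:\mu_v=\kappa_\Pi v\}$$
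has codimension at most $\Delta/2$ in $U_\Pi$. After shrinking, it is an analytic subbundle.

Next we show that $\kappa_\Pi$ does not depend on $\Pi$. Let $\tilde\Pi$ be a balanced pattern obtained from $\Pi$ by adding or exchanging one row. By Lem. B.1(3),
$$\dim(U_\Pi\cap U_{\tilde\Pi})\ge(a'-1)b'-\Delta\ge0.08ab-\Delta>\Delta .$$
So there is a nonzero $v\in U'_\Pi\cap U'_{\tilde\Pi}$. Extend it to a section of $U_\Pi\cap U_{\tilde\Pi}$. Then $(\kappa_\Pi-\kappa_{\tilde\Pi})\,v\,V$ lies in the sum of the two spaces $N_v$, which has dimension at most $0.86ab<n$. Hence $\kappa_\Pi=\kappa_{\tilde\Pi}$. Such moves, on rows and on columns, connect all balanced patterns.

Write $\kappa$ for the common function, and shrink $\Theta,\mathbb X,\mathbb Z$ so that it is analytic. The bundles and the bounds (2) are unaffected.

**(3) Integrating $\kappa$ to a link.** For $v\in U'_\Pi$, extended to a section of $U'_\Pi$, put
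$$D_v=\{u\in V:\nabla_uv-\kappa uv\in U'_\Pi\}.$$
By Eq. (2), its codimension is at most $8.5\Delta$, so $\dim D_v\ge0.905ab$.

On the total space $\{(\theta,v)\}$ of $U'_\Pi$, consider the function-valued form
$$\omega=dv-\kappa v\,dw .$$
At $(\theta,v)$ it takes values in $N_v$, and its kernel projects isomorphically onto $D_v$. Work on the open dense set where $v\ne0$ and $\omega$ has maximal rank. For vector fields $\xi,\xi'$ in $\ker\omega$,
$$d\omega(\xi,\xi')=-\omega([\xi,\xi'])\in N_v .$$
On the other hand, $d\omega=-v\,d\kappa\wedge dw-\kappa\,dv\wedge dw$, and the last term vanishes on $\ker\omega$. So for $u,u'\in D_v$,
$$(\nabla_u\kappa)\,u'-(\nabla_{u'}\kappa)\,u\in v^{-1}N_v .$$
Since $0.43<0.905/2$, Lem. B.4 gives a function $\kappa_1$ with $\nabla_u\kappa=\kappa_1u$ on $D_v$.

Any two of the spaces $D_v$ at the same $\theta$ share a nonzero vector, even for different patterns. So $\kappa_1$ depends on neither $v$ nor $\Pi$. It equals $\nabla_u\kappa/u$ for local analytic choices of $v$ and of $0\neq u\in D_v$, so it is analytic after shrinking.

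Let $\mathcal D=\ker(d\kappa-\kappa_1dw)\subseteq T\Theta$, and shrink so that it has constant dimension. It contains $D_v$ for an open dense set of $(\theta,v)$, so its codimension is at most $8.5\Delta$. For sections $u,u'$ of $\mathcal D$,
$$(d\kappa_1\wedge dw)(u,u')=(d\kappa-\kappa_1dw)([u,u']).$$
The right side lies in a space of dimension at most $8.5\Delta<\frac12\dim\mathcal D$. By Lem. B.4 the left side is zero, so $[u,u']\in\mathcal D$.

By Frobenius' theorem, $\mathcal D$ is locally tangent to the level sets of an analytic submersion $\lambda_0$. On each level set $\kappa\,dw$ is closed. Integrating in a foliation chart gives a positive analytic function $c_\theta(x,z)$ with $dc=-\kappa c\,dw$ along $\mathcal D$. Then $c\,dw$ is also closed on each level set, and a second integration gives an analytic function $h_\theta(x,z)$. Thus
$$\nabla_uc=-\kappa uc,\qquad\nabla_uh=cu\qquad\text{for all }u\in\mathcal D.\tag{3}$$

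**(4) Comparing tangent spaces at different points.** Split the detecting rows into halves $R_1,R_2$ and the detecting columns into halves $C_1,C_2$. The sum of the four spaces $U_{(R_i,C_j)}$ is direct. Indeed, if $\sum v_{ij}=0$, then $v_{11}+v_{12}$ vanishes on all the rows and is zero. Then $v_{11}$ vanishes on all the columns and is zero, and likewise for the other terms.

Let $\mathcal U$ be the total space of $\bigoplus_{i,j}U'_{(R_i,C_j)}\subseteq V$. Its fibre dimension is
$$r\ge ab-4\Delta-2\Delta=n-5\Delta .$$
Define
$$G(\theta,v)=\big(\lambda_0(\theta),\,c_\theta v\big)\qquad\text{on }\mathcal U .$$
Take a generic point with $v=\sum v_{ij}$. Each $u\in\bigcap_{i,j} D_{v_{ij}}\subseteq\mathcal D$ lifts to a tangent vector of $\mathcal U$ along which $dv=\kappa uv$. By Eq. (3), $dG$ vanishes on this lift. So on an open subset of $\mathcal U$, the level sets of $G$ form a foliation of dimension
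$$d_G\ge n-4\cdot8.5\Delta=n-34\Delta .$$

In a foliation chart, let $\mathcal Y$ be the manifold of pairs $\big((\theta_0,v_0),(\theta,v)\big)$ lying on the same leaf. It has dimension $n+r+d_G$. Shrink $\mathcal Y$ so that its map to $(\theta_0,\theta)$ has constant rank, with image a submanifold $\mathcal I\subseteq\Theta\times\Theta$. Both projections $\mathcal Y\to\mathcal U\to\Theta$ are submersions, and hence so are both projections $\mathcal I\to\Theta$.

Write $\dim\mathcal I=n+e$. Each slice $\mathcal I_{\theta_0}=\{\theta:(\theta_0,\theta)\in\mathcal I\}$ has dimension $e$ and lies in a level set of $\lambda_0$. The fibre of $\mathcal Y$ over $(\theta_0,\theta)$ has dimension $r+d_G-e$, and its points satisfy $c_\theta v=c_{\theta_0}v_0$. Therefore
$$\dim\{v\in V_\theta:c_\theta v\in c_{\theta_0}V_{\theta_0}\}\ge r+d_G-e\qquad\text{on }\mathcal I.\tag{4}$$

**(5) The bilinear level sets.** We may assume that the shrinking in Lem. B.2 was done before Step (4), so that $V^\circ_{\theta_0}$ is defined. On $\mathcal I$, put
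$$\mathcal K=\{u\in T_\theta\mathcal I_{\theta_0}:c_\theta u\in c_{\theta_0}V^\circ_{\theta_0}\}.$$
Replacing $V_{\theta_0}$ by $V^\circ_{\theta_0}$ in Eq. (4) costs at most $\Delta$ dimensions. Hence
$$\dim\mathcal K\ge e+(r+d_G-e-\Delta)-n\ge n-40\Delta .$$

By Eq. (3), on each slice $\mathcal K$ is the kernel of the differential of $h$ modulo the fixed space $c_{\theta_0}V^\circ_{\theta_0}$. After shrinking $\mathcal I$, it therefore has constant dimension and is integrable. Along a leaf of $\mathcal K$, the point $\theta_0$ is fixed. If $(\theta_0,\theta_1)$ is a base point of the leaf, Lem. B.2 gives
$$h_\theta-h_{\theta_1}=c_{\theta_0}\,c^\circ\,s(x)^\top M_\theta\,t(z),\qquad M_\theta\in\mathcal L,\tag{5}$$
with $c^\circ,s,t,\mathcal L$ fixed on the leaf.

The second projection $\mathcal I\to\Theta$ is a submersion and is injective on $\mathcal K$. Choose a submanifold of $\mathcal I$, of dimension $l=n-\dim\mathcal K\le40\Delta$, whose tangent space at one point projects onto a complement of the image of $\mathcal K$. By the inverse function theorem, the leaves through this submanifold project to a foliation of an open set $\Theta'$. After shrinking, they are the level sets of an analytic submersion $\lambda:\Theta'\to\mathbb R^l$.

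Finally, $dh=c\,dw$ along these level sets. Near a point $(\theta,x,z)$ where this form is nonzero, complete $(\lambda,x,z,h)$ to a coordinate system. Then $w$ is independent of the remaining coordinates, so $w=\Psi(\lambda,x,z,h)$ with $\Psi$ analytic. Restricting to a product neighbourhood and substituting Eq. (5) gives the form in Def. 2.4 on every level set. ∎

### C.4 Proof of Proposition 2.6

Let $x,z\in\mathbb R^{A-1}$, and let $x',z'$ be their first $B-1$ coordinates. Put
$$e^{w}=e^{-(\|x\|^2+\|z\|^2)/2}\left(e^{H_1(x,z)}+e^{H_2(x',z')}\right),$$
where $H_1,H_2$ are affine in each argument and their bilinear parts have operator norm less than one. Both conditionals are two-component Gaussian mixtures with $(A-1)+(B-1)+1$ parameters. So $a=b=A+B$.

On any open rectangle, let $\mathbb F$ be the field of quotients of finite sums $\sum_is_i(x)t_i(z)$ of analytic functions. Suppose $H_1-H_2$ has a nonzero bilinear part, which holds on an open dense set of parameters. We claim that $E:=e^{H_1-H_2}\notin\mathbb F$.

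Otherwise, restricting to generic lines and rescaling gives $e^{xz}R_1=R_2$ for nonzero finite sums $R_1,R_2$ in scalar variables. Let $S_i$ be the span of the columns of $R_i$, of dimension $r_i$. Then $e^{zx}S_1\cap S_2\ne0$ for an interval of values of $z$.

On an interval of $x$, let $L$ be the monic differential operator of order $r_2$ with kernel $S_2$. For $\sigma\in S_1$, the function $e^{-zx}L(e^{zx}\sigma)$ is a polynomial in $z$ with leading term $z^{r_2}\sigma$. As $\sigma$ runs through a basis of $S_1$, these functions are therefore linearly independent for all but finitely many $z$. This contradiction proves the claim.

The tangent vectors are $(E\dot H_1+\dot H_2)/(E+1)$. Since $E\notin\mathbb F$, such a vector vanishes only if $\dot H_1=\dot H_2=0$. So $n=A^2+B^2$ and $\Delta=2AB$.

In a bilinear subfamily, the ratio of any two nonzero tangent vectors at a point lies in $\mathbb F$. As $E\notin\mathbb F$, their pairs $(\dot H_1,\dot H_2)$ are proportional over $\mathbb F$. Thus either $\dot H_1=0$ for all tangent vectors, or $\dot H_1$ determines the vector. In both cases the subfamily has rank at most $A^2$. A level set of $\lambda$ has rank at least $n-l$, so $l\ge B^2$. ∎
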